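\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\qth}{q_{\mathrm{th}}}
\newcommand{\pLimsup}{\operatorname*{\Pp\text{-}\limsup}}
\newcommand{\pLiminf}{\operatorname*{\Pp\text{-}\liminf}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

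\title[The relaxation time of pure spherical spin glasses]{The Relaxation Time of Pure Spherical Spin Glasses: An Upper Bound at All Temperatures, Exact on a Range Past the Plefka Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an \emph{upper} bound on the relaxation time $1/\gamma_{N,\beta}$ of Langevin dynamics in the pure spherical $p$-spin glass, for every $p\ge3$ and every inverse temperature $\beta$. The bound is $\exp(NB_p(\beta)+o(N))$ with an explicit function $B_p$. The exponent is exact for $\beta\le\beta_g$, where $\beta_g$ is an explicit point strictly between the Plefka point and the dynamical transition. As $p\to\infty$ it is exact up to a factor $1-o(1)$, uniformly in $\beta$. For $\beta>\beta_g$, $B_p$ is the Thouless--Anderson--Palmer (TAP) free energy of the ground state, minus that of a threshold state, minus a positive entropy that does not depend on the temperature. Its Arrhenius slope is $E_0-E_\infty$. The proof differentiates the spectral gap in $\beta$ and shows that the Dirichlet energy of an exponentially slow mode is carried by nonzero TAP solutions. At fixed $p$ and $\beta>\beta_g$, a matching lower bound remains open.
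\end{abstract}

\maketitle

\section{Introduction}

The spherical $p$-spin model is the standard mean-field model of a glass. Its wells fill the energies between the ground state $E_0$ and the threshold $E_\infty$ \cite{ABC}. At low temperature they make the spectral gap $\gamma_{N,\beta}$ of Langevin dynamics exponentially small in the dimension $N$ \cite{GJ}. The exponent is the free energy barrier that governs activated relaxation, and one would like to compute it.

The known bounds on this exponent are mostly lower bounds, obtained from a test function. Badiei Khuzani \cite{BK} recently derived one by summing Eyring--Kramers conductances over the index-one saddles near their extreme energy $E_1$. Its Arrhenius slope is $E_0-E_1$. That paper leaves the upper bound open and relates it to two unproved hypotheses, on which gates are attained and on mixing inside wells. The difficulty is that an upper bound has to exclude every bottleneck, including those that no simple order parameter detects. The perturbative estimate of Holley--Stroock type gives only the exponent $2\beta E_0$. For $p=4$ this is $3.59\beta$, while $E_0-E_1\approx0.011$.

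We approach the upper bound through the temperature derivative of the gap. If $f$ is a normalized eigenfunction for $\gamma=\gamma_{N,\beta}$, and $\pi\propto e^{\beta H}$ is the Gibbs measure, then for almost every $\beta$
\begin{equation}\label{eq:FH}
 -\partial_\beta\log\gamma=\int Hf^2\dd\pi-\int H\,\frac{|\nabla f|^2}{\gamma}\dd\pi .
\end{equation}
The first term is the energy of the trap and the second is the energy of its bottleneck. Both measures in \eqref{eq:FH} are almost stationary for the dynamics. This restricts their energies to an explicit range, and we never need to locate the bottleneck.

\para{Contributions.}
\begin{itemize}
\item Theorem~\ref{thm:upper} bounds the relaxation exponent by an explicit function $B_p(\beta)$ at all temperatures, including the whole spin-glass phase. It covers odd and even $p$ and assumes nothing about the landscape. The function satisfies $B_p(\beta)\le\beta(E_0-E_\infty)$, which is $0.062\beta$ for $p=4$.
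\item Theorem~\ref{thm:sharp} shows that $B_p$ is the exact exponent for $\beta\le\beta_g$. At all temperatures it is exact to leading order as $p\to\infty$.
\item Theorem~\ref{thm:mode} bounds the energy of the bottleneck. The main step is to exclude a hidden bottleneck inside the paramagnetic state. For this we prove that integrable decay of correlations forces mixing in relative entropy at scale $N$ (Proposition~\ref{prop:mix}).
\end{itemize}

\subsection{Related work}

\para{Spectral gaps.}
Gheissari and Jagannath \cite{GJ} proved a gap of order one at small $\beta$ and an exponentially small gap at large $\beta$. Ben Arous and Jagannath bounded gaps by free energy barriers \cite{BJ18}. They also proved metastability up to the temperature predicted by Barrat, Burioni and M\'ezard \cite{BBM}, and asked for the sharp boundary of slow mixing \cite{BJ24}. Theorem~\ref{thm:sharp} locates that boundary on the exponential scale. Our lower bounds use their barrier method and Subag's analysis of bands \cite{Sub17}, and we claim no new idea there. Weak Poincar\'e inequalities, which discard rare traps, are known under a Plefka-type condition \cite{HMRW}. For related models, see the exact metastability rate for spiked matrices in \cite{GGY} and the lower bound for Ising $p$-spin glasses in \cite{KW}.

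\para{Mean-field dynamics.}
The equation for the correlation function in Section~\ref{sec:class} goes back to \cite{CHS,CK}, and its relation to TAP states to \cite{BBM,Bir}. Rigorous derivations for specific initial conditions appear in \cite{BDG,DS}, and the expansion of the response in non-crossing pairings in \cite{GM}. That small entropy production implies the fluctuation--dissipation relation is an idea of \cite{CDK}. Measures of small Fisher information are studied as algorithmic objects in \cite{LMRRW}. Control of the Hessian uniformly over the sphere was used in \cite{Sub21}, and by Sellke \cite{Sel} to show that low-temperature Langevin dynamics approaches the threshold energy from any start.

\para{Activated escape in the physics literature.}
Ros, Biroli and Cammarota \cite{RBC} counted the saddles near a deep well and asked whether escape requires a climb to the threshold. Escape paths are studied by path integrals in \cite{Riz} and by static potentials in \cite{CFMRZ}. Identity \eqref{eq:FH} is the Feynman--Hellmann formula, and its reading as an activation energy is Tolman's.

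\section{Notation and landscape preliminaries}

\subsection{The model}
Fix $p\ge3$ and put $\xi(q)=q^p$. Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product, and set $(x,y)=\langle x,y\rangle/N$ and $\|x\|^2=(x,x)$. Let $\nu$ be the uniform probability measure on $S_N=\{\|x\|=1\}$. For a standard Gaussian tensor $J\in(\R^N)^{\otimes p}$, define
\[
 H(x)=N^{-(p-1)/2}\langle J,x^{\otimes p}\rangle,\qquad
 \pi=\cZ^{-1}e^{\beta H}\nu,\qquad
 L=\Delta_{S_N}+\beta\langle\nabla H,\nabla\,\cdot\,\rangle .
\]
This is the normalization of \cite{BK} after the change $H\mapsto-H$, which preserves the law. Wells are therefore maxima of $H$. Spherical derivatives are written $\nabla$ and Euclidean ones $\partial$. The spectral gap is
\[
 \gamma_{N,\beta}=\inf_f\frac{\int|\nabla f|^2\dd\pi}{\Var_\pi f}.
\]
The symbols $\pLimsup$ and $\pLiminf$ denote limits in probability as $N\to\infty$.

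Let $E_\infty=2\sqrt{(p-1)/p}$, and let $\Omega$ be the logarithmic potential of the semicircle law on $[-2,2]$. The annealed complexity of critical points at energy $NE$ is
\[
 \Theta(E)=\tfrac12+\tfrac12\log(p-1)-\tfrac12E^2+\Omega(2E/E_\infty).
\]
By \cite{ABC,Sub17a}, $\max_{S_N}H/N\to E_0$ in probability, where $E_0$ is the zero of $\Theta$ in $(E_\infty,\infty)$. In particular $E_0\to\infty$ as $p\to\infty$. We put $\Sigma_\infty=\Theta(E_\infty)=\frac12\log(p-1)-\frac{p-2}p$.

\subsection{The TAP free energy and the barrier}
For $q\in[0,1)$, define
\begin{align*}
 \xi_q(t)&=\xi(q+(1-q)t)-\xi(q)-(1-q)\xi'(q)t,\\
 \cF_\beta(E,q)&=\beta Eq^{p/2}+\tfrac12\log(1-q)+\tfrac12\beta^2\xi_q(1),\\
 z(q)&=\beta(1-q)\sqrt{\xi''(q)},\qquad
 \psi(q)=\frac1{1-q}+\beta^2\bigl(\xi'(1)-\xi'(q)\bigr).
\end{align*}
Differentiation gives
\begin{gather}
 \partial_q\cF_\beta=\frac{z}{2(1-q)}\Bigl(\frac{2E}{E_\infty}-z-\frac1z\Bigr),
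 \qquad \psi'=\frac{1-z^2}{(1-q)^2},\label{eq:dF}\\
 1+p\beta\,\partial_\beta\cF_\beta-\psi=2q\,\partial_q\cF_\beta.\label{eq:euler}
\end{gather}
The function $z$ increases up to $q=1-2/p$ and then decreases. The \emph{Plefka point} $\beta_P$ is the value of $\beta$ at which $\max z=1$. Define $z_0\in(0,1)$ and $\beta_0$ by
\[
 z_0+1/z_0=2E_0/E_\infty,\qquad \beta_0=z_0\beta_P .
\]
For $\beta\ge\beta_0$, let $q_s\le q_w$ be the roots of $z=z_0$. They are the saddle and the well of $\cF_\beta(E_0,\cdot)$. For $\beta\ge\beta_P$, let $\qth$ be the larger root of $z=1$. The dynamical transition is at $\beta_d^2=(p-1)^{p-1}/(p(p-2)^{p-2})$.

\begin{lemma}[The crossover point]\label{lem:cross}
There is $\beta_g\in(\beta_P,\beta_d)$ such that $\psi(\qth)-\psi(q_s)$ has the sign of $\beta_g-\beta$ for all $\beta\ge\beta_P$.
\end{lemma}

\begin{proof}
Put $t=q_s/\qth$, which is strictly decreasing in $\beta$. The equations $z(\qth)=1$ and $z(q_s)=z_0$ give
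\[
 \psi(\qth)-\psi(q_s)=\frac{\qth}{(1-\qth)^2}
 \Bigl[\frac{(1-t)t^{p/2-1}}{z_0}-\frac{1-t^{p-1}}{p-1}\Bigr].
\]
With $t=e^{-2s}$, this has the sign of $(p-1)\sinh s/\sinh((p-1)s)-z_0$, which is strictly decreasing in $s$. The sign is positive at $\beta_P$, where $\psi$ is increasing. At $\beta_d$ we have $\qth=\frac{p-2}{p-1}$ and $\psi(\qth)=\psi(0)<\psi(q_s)$.
\end{proof}

Let $\Sigma_g$ be the value of $\cF_\beta(E_0,q_s)-\cF_\beta(E_\infty,\qth)$ at $\beta=\beta_g$. Define
\begin{equation}\label{eq:B}
 B_p(\beta)=\begin{cases}
 0,&\beta\le\beta_0,\\
 \cF_\beta(E_0,q_w)-\cF_\beta(E_0,q_s),&\beta_0\le\beta\le\beta_g,\\
 \cF_\beta(E_0,q_w)-\cF_\beta(E_\infty,\qth)-\Sigma_g,&\beta\ge\beta_g .
 \end{cases}
\end{equation}
By \eqref{eq:dF}, $\cF_\beta(E_\infty,\cdot)$ is decreasing. Hence $\Sigma_g>0$ and $B_p(\beta)\le\beta(E_0-E_\infty)$. For $\beta\ge\beta_0$, put
\[
 e_+(\beta)=\frac{\psi(q_w)-1}{p\beta},\qquad
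 e_-(\beta)=\min_{q\in[q_s,q_w]}\frac{\psi(q)-1}{p\beta}.
\]
By \eqref{eq:dF} and Lemma~\ref{lem:cross}, the minimum is attained at $q_s$ for $\beta\le\beta_g$ and at $\qth$ for $\beta\ge\beta_g$. Every $\cF_\beta$ in \eqref{eq:B} is evaluated where $\partial_q\cF_\beta=0$. So \eqref{eq:euler} yields
\begin{equation}\label{eq:Bprime}
 B_p'(\beta)=e_+(\beta)-e_-(\beta)\ge0\qquad(\beta>\beta_0).
\end{equation}

\subsection{Derivative scale and short-time estimates}\label{sec:short}
Put
\[
 \kappa(J)=1+N^{-1/2}\max_{|v_i|\le1}\langle J,v_1\otimes\dots\otimes v_p\rangle .
\]
A net argument and Gaussian concentration show that $\kappa(J)$ has bounded moments of every order. They also give $\kappa_0=\kappa_0(p)$ such that $\cG_N=\{\kappa(J)\le\kappa_0\}$ has probability at least $1-e^{-N}$. On the ball $\|x\|\le3$, the $k$th derivative of $H$ has operator norm $O(\kappa N^{1-k/2})$. Constants $C$ may depend on $p$, $\beta$ and a bound on $\kappa$. Constants $C_T$ may also depend on a time $T$.

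Let $W$ be a Brownian motion in $\R^N$ and put $\mu(x)=1+p\beta H(x)/N$. Langevin dynamics from $x$, with kernel $P_t$, is
\[
 \mathrm dX_t=\bigl(\beta\partial H(X_t)-(\mu(X_t)-N^{-1})X_t\bigr)\dd t+\sqrt2\,(I-X_tX_t^{\mathsf T}/N)\dd W_t .
\]
We compare it with the solution $Y$ of $\mathrm dY_t=b(Y_t)\dd t+\sqrt2\dd W_t$, $Y_0=x$. Here $b(y)=\beta\partial H(y)-\mu(y)y$ for $\|y\|\le2$, smoothly cut off to vanish for $\|y\|\ge3$. Gronwall's inequality gives $\E\sup_{t\le T}|X_t-Y_t|^2\le C_T$. It also shows that $Y_t$ is $C_t$-Lipschitz in $x$ and in $W$.

By the Gaussian Poincar\'e inequality, a function of $Y_t$ that is Lipschitz in $\|\cdot\|$ has variance $O(1/N)$. The same holds for $(v,v')$ whenever $v,v'$ are Lipschitz functions of $W$ with $\E\|v\|^2+\E\|v'\|^2=O(1)$. We refer to these facts as \emph{concentration in the noise}. We write $m_t(x)=\E Y_t$, with the disorder fixed.

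Let $p_t(x,y)$ be the symmetric density of $P_t(x,\mathrm dy)$ with respect to $e^{\beta H}\nu$. Define
\begin{equation}\label{eq:D}
 D_t(J,x)=\frac1N\E\log p_t(x,X_t)=\frac1N\KL(P_t(x,\cdot)\,\|\,\pi)-\frac1N\log\cZ .
\end{equation}
This is nonincreasing in $t$. The next two lemmas are proved in the appendices.

\begin{lemma}[Uniform freeness of Hessians]\label{lem:free}
Let $\tau=N^{-1}\operatorname{tr}$. For each $k$, in probability,
\[
 \sup_{\|y_1\|,\dots,\|y_k\|\le2}\Bigl|\tau\bigl(\partial^2H(y_1)\cdots\partial^2H(y_k)\bigr)-\sum_\sigma\prod_{\{i,j\}\in\sigma}\xi''((y_i,y_j))\Bigr|\to0,
\]
where $\sigma$ runs over the non-crossing pairings of $\{1,\dots,k\}$.
\end{lemma}

\begin{lemma}[Heat kernel estimates]\label{lem:heat}
Let $t\ge1$. For every $J$, with $C=C(p,\beta)$,
\begin{equation}\label{eq:heat}
 |\log p_t|\le C\kappa N,\qquad|\nabla\log p_t(\cdot,y)|\le C\kappa\sqrt N .
\end{equation}
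If $\kappa(J)$ and $\kappa(J')$ are bounded, $h$ is the Hamiltonian of $J'-J$, and $X$ is the dynamics for $J$ from $x$, then
\begin{multline}\label{eq:Dcont}
 |D_t(J,x)-D_t(J',x')|\\
 \le C_t\Bigl(\|x-x'\|+\int_0^t\E\|\partial h(X_s)\|\dd s+\E\|\partial h(X_t)\|+N^{-1/2}\Bigr).
\end{multline}
\end{lemma}

\section{Main results}

\begin{theorem}[Upper bound at every temperature]\label{thm:upper}
For every $p\ge3$ and $\beta>0$,
\[
 \pLimsup\Bigl(-\frac1N\log\gamma_{N,\beta}\Bigr)\le B_p(\beta).
\]
More generally, $\pLimsup N^{-1}\log(\gamma_{N,\beta'}/\gamma_{N,\beta})\le B_p(\beta)-B_p(\beta')$ for $0\le\beta'\le\beta$.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
\textup{(i)} If $p\ge3$ and $\beta\le\beta_g$, then $-N^{-1}\log\gamma_{N,\beta}\to B_p(\beta)$ in probability.

\textup{(ii)} There are constants $\eps_p$, tending to $0$ as $p\to\infty$, such that for every $\beta>0$,
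\[
 \pLiminf\Bigl(-\frac1N\log\gamma_{N,\beta}\Bigr)\ge(1-\eps_p)B_p(\beta).
\]
\end{theorem}

Choose measurably an eigenfunction $f$ with $-Lf=\gamma_{N,\beta}f$ and $\int f^2\dd\pi=1$. It defines two probability measures,
\[
 \rho^{\mathrm{trap}}=f^2\pi,\qquad\rho^{\mathrm{gate}}=\gamma_{N,\beta}^{-1}|\nabla f|^2\pi .
\]

\begin{theorem}[Energy of the slowest mode]\label{thm:mode}
Fix $p\ge3$ and $\beta,\delta,\eps>0$. If $\beta<\beta_0$, then $\Pp(\gamma_{N,\beta}\le e^{-\delta N})\to0$. If $\beta\ge\beta_0$, then in probability
\[
 \rho^{\mathrm{trap}}(H/N>e_++\eps)\to0,\qquad
 \mathbf 1\{\gamma_{N,\beta}\le e^{-\delta N}\}\,\rho^{\mathrm{gate}}(H/N<e_--\eps)\to0 .
\]
\end{theorem}

\begin{corollary}[Low-temperature form]\label{cor:low}
For fixed $p\ge3$, as $\beta\to\infty$,
\[
 \pLimsup\Bigl(-\frac1N\log\gamma_{N,\beta}\Bigr)\le\beta(E_0-E_\infty)+\frac12\log z_0+\frac{1-z_0^2}4-\Sigma_g+O(1/\beta).
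\]
\end{corollary}

\begin{corollary}[Mixing, and reaching the ground state]\label{cor:hit}
Fix $p\ge3$ and $\beta,\eps>0$. With probability tending to one, the worst-case total variation mixing time is at most $e^{N(B_p(\beta)+\eps)}$. Now let $\beta=\beta_d$ and let $x_0$ maximize $H$. From any start, with probability tending to one, the dynamics reaches overlap $\sqrt{q_w}-\eps$ with $x_0$ by time $e^{N(\Sigma_\infty-\Sigma_g+\eps)}$.
\end{corollary}

\begin{remark}[Scope]
At fixed $p$ and $\beta>\beta_g$ we do not prove that $B_p(\beta)$ is the exact exponent, or that the exponent converges. We conjecture both. All results concern pure models.
\end{remark}

\subsection{Reading the theorems}
The well around the ground state becomes metastable at $\beta_0$. Up to $\beta_g$, the relaxation exponent is the free energy difference between that well and its TAP saddle. In particular, nothing happens to the exponent at $\beta_P$.

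Beyond $\beta_g$, the bound has the aggregate Eyring--Kramers form proposed in \cite{BK}, with the gates placed at $E_\infty$ in place of $E_1$. The two terms involving $z_0$ in Corollary~\ref{cor:low} are half the difference between the normalized Hessian log-determinants at $E_\infty$ and at $E_0$. We interpret $e^{N\Sigma_g}$ as the number of threshold states adjacent to the ground state. No proof uses this interpretation. Rounded values of the constants follow.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$p$&$\beta_0$&$\beta_P$&$\beta_g$&$\beta_d$&$E_0-E_\infty$&$\Sigma_g$&$\Sigma_\infty$\\
\midrule
3&0.894&1.061&1.095&1.155&0.024&0.0017&0.0132\\
4&0.884&1.155&1.210&1.299&0.062&0.0062&0.0493\\
\bottomrule
\end{tabular}
\end{center}

\section{Nearly stationary measures and TAP solutions}\label{sec:class}

Fix $\beta>0$. Consider probability measures $\rho=\varphi^2\pi$, one for each $N$, where $\varphi>0$ is smooth and depends measurably on $J$. We call them \emph{nearly stationary} if $\int|\nabla\varphi|^2\dd\pi\le C$ on $\cG_N$. We write $v\approx v'$ if $v-v'\to0$ in probability, using the norm $\|\cdot\|$ for vectors.

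Given $J$, let $(U_t)_{t\in\R}$ be the stationary reversible diffusion with generator $L+2\langle\nabla\log\varphi,\nabla\,\cdot\,\rangle$ and marginal $\rho$. Its extra drift has bounded mean square. So if $X$ and $Y$ start from $U_0$ and use the same noise as $U$, Gronwall's inequality gives
\begin{equation}\label{eq:UXY}
 U_t\approx X_t\approx Y_t,\qquad\text{uniformly for bounded }t\ge0 .
\end{equation}
The same holds from any initial time and in either time direction.

We use the forward--backward decomposition of Lyons and Zheng \cite{LZ}. For smooth $F$ and $t\le T$, It\^o's formula in the two time directions gives
\begin{equation}\label{eq:LZ}
 F(U_t)-F(U_0)=\tfrac12M_t-\tfrac12(\widehat M_T-\widehat M_{T-t}).
\end{equation}
Here $M$ and $\widehat M$ are martingales for the forward and the reversed process, each of total quadratic variation $2\int_0^T|\nabla F(U_s)|^2\dd s$. Consequently
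\begin{equation}\label{eq:inv}
 F(U_t)\approx F(U_0)\qquad\text{if $F$ is $C$-Lipschitz in }\|\cdot\| .
\end{equation}

Put $\mu_N=\mu(U_0)$ and $c_N(t)=(U_0,m_t(U_0))$. On $\cG_N$ the first is bounded and the second is Lipschitz in $t$. The pair is therefore tight for locally uniform convergence.

\begin{proposition}[Classification]\label{prop:class}
Let $(\mu,c)$ be a subsequential limit in law of $(\mu_N,c_N)$. Almost surely, $c$ decreases to a limit $q\in[0,1)$, and
\begin{enumerate}
\item[(a)] $\mu=\psi(q)=\min_{[q,1)}\psi$;
\item[(b)] either $q=0$, or $\beta\ge\beta_0$ and $q\in[q_s,q_w]$;
\item[(c)] on $\{q=0\}$, $c$ equals a deterministic integrable function.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $(\mu_N,c_N)\to(\mu,c)$ almost surely.

\emph{Step 1: overlaps.} Let $v$ be a vector of bounded norm determined by $J$ and $(U_u)_{u\le r}$. Then $(v,U_{r+s})\approx(v,m_s(U_r))$, by \eqref{eq:UXY} and concentration in the noise. Together with \eqref{eq:inv}, this gives $(U_r,U_{r'})\approx c(|r-r'|)$. For $r\le r'$, apply the same rule and its time reversal to $(U_{r-s},U_{r'+s'})$. We get
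\begin{equation}\label{eq:gram}
 (m_s(U_r),m_{s'}(U_{r'}))\approx c(s+s'+|r-r'|),\qquad s,s'\ge0 .
\end{equation}
In particular $c(2s)\approx\|m_s(U_0)\|^2$, so $c\ge0$.

\emph{Step 2: the response.} Let $G_{t,s}$ solve $\partial_tG_{t,s}=\partial b(Y_t)G_{t,s}$ with $G_{s,s}=I$. On $\|y\|\le2$, the matrix $\partial b$ equals $\beta\partial^2H-\mu(y)I$ plus a bounded matrix of rank one. The latter changes normalized traces by $O(1/N)$. Also $\mu(Y_t)\approx\mu$ by \eqref{eq:inv}. Expand $G_{t,s}$ in its time-ordered series, which converges uniformly in $N$, and apply Lemma~\ref{lem:free} to each term. This gives $\tau(G_{t,s})\approx R(t-s)$, where
\[
 R(t)=e^{-\mu t}\sum_{k\ge0}\beta^{2k}\int_{0<u_1<\dots<u_{2k}<t}\ \sum_\sigma\prod_{\{i,j\}\in\sigma}\xi''(c(|u_i-u_j|))\dd u\ \ge0 .
\]
A non-crossing pairing splits into two at the partner of its last index. Hence
\begin{equation}\label{eq:R}
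 R'(t)=-\mu R(t)+\beta^2\int_0^t\xi''(c(u))R(u)R(t-u)\dd u,\qquad R(0)=1 .
\end{equation}
For the same reason, any random vector $y$ with $\|y\|\le2$ satisfies
\begin{equation}\label{eq:HG}
 \tau(\partial^2H(y)G_{t,s})\approx\beta\int_s^t\xi''((y,U_u))R(t-u)R(u-s)\dd u .
\end{equation}

\emph{Step 3: fluctuation--dissipation.} Applied to the coordinates, \eqref{eq:LZ} gives $U_t-U_0\approx(W_t-\widehat W_t)/\sqrt2$. Here $\widehat W$ drives the process reversed from time $t$, and is independent of $(J,U_t)$. Let $\Phi$ be a smooth $C$-Lipschitz vector field determined by $(J,U_0)$, with $\|\Phi(0)\|\le C$. Concentration in the noise and Gaussian integration by parts in $W$ give
\begin{equation}\label{eq:FDT}
 (\Phi(U_t),U_t-U_0)\approx\int_0^t\E\bigl[\tau(\partial\Phi(Y_t)G_{t,s})\mid J,U_0\bigr]\dd s-\frac{(\Phi(U_t),\widehat W_t)}{\sqrt2}.
\end{equation}
For $\Phi(x)=x$ the last term tends to zero by independence. So $\chi(t):=1-c(t)$ equals $\int_0^tR$, and $c$ decreases to some $q\in[0,1)$. Integrating \eqref{eq:R},
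\begin{equation}\label{eq:Rint}
 R(t)=1-\mu\chi(t)+\beta^2\int_0^t\xi''(c(u))R(u)\chi(t-u)\dd u .
\end{equation}
The right side tends to $(1-q)(\psi(q)-\mu)$. Since $R$ is integrable, $\mu=\psi(q)$. Bounding $\chi(t-u)$ by $\chi(t)$ gives $0\le R(t)\le\chi(t)(\psi(c(t))-\mu)$. As $c$ takes every value in $(q,1)$, this proves (a).

\emph{Step 4: the energy of the center.} In this step $o(1)$ tends to zero in probability as $N\to\infty$, then $T\to\infty$, then $t\to\infty$. Put $a=m_T(U_0)$ and $a'=m_T(U_t)$. By \eqref{eq:gram}, as $N\to\infty$ and then $T\to\infty$,
\[
 \|a-a'\|\to0,\qquad\|a\|^2\to q,\qquad(a,U_u)\to q\quad(0\le u\le t).
\]
For $\lambda\in[0,1]$, apply \eqref{eq:FDT} to $\Phi_a(x)=\partial H(a+\lambda(x-a))$, cut off outside $\|x\|\le2$. In the last term we may replace $a$ by $a'$, and it then vanishes by independence. By \eqref{eq:HG},
\begin{align*}
 (\Phi_a(U_t),U_t-U_0)
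 &=\beta\int_0^t\lambda\,\xi''\bigl(q+\lambda(c(u)-q)\bigr)R(u)\chi(t-u)\dd u+o(1)\\
 &=\beta\xi_q'(\lambda)+o(1).
\end{align*}
By Step 1, $(\Phi_{a'}(U_t),U_0)\approx(\Phi_{a'}(U_t),m_t(U_t))$ and $\|m_t(U_t)-a'\|=o(1)$. We may therefore replace $U_0$ by $a$ on the left side, which becomes $\partial_\lambda H(a+\lambda(U_t-a))/N$. Integrating in $\lambda$,
\[
 \frac{\mu-1}{p\beta}=\frac{H(a)}N+\beta\xi_q(1)+o(1)\le E_0q^{p/2}+\beta\xi_q(1)+o(1).
\]
Thus $\psi(q)\le1+p\beta\,\partial_\beta\cF_\beta(E_0,q)$. By \eqref{eq:euler}, $q\,\partial_q\cF_\beta(E_0,q)\ge0$. If $q>0$, then \eqref{eq:dF} forces $z(q)\ge z_0$. This proves (b).

\emph{Step 5: the case $q=0$.} Now $\mu=1+\beta^2\xi'(1)$. Integration by parts turns \eqref{eq:Rint} into
\[
 -c'(t)=R(t)=c(t)-\beta^2\int_0^t\xi'(c(u))R(t-u)\dd u,\qquad c(0)=1 .
\]
This system has at most one solution, by Gronwall's inequality. Integrating it gives $\int_0^tc\le1+p\beta^2\int_0^tc^{p-1}$. Since $p\ge3$, we have $p\beta^2c^{p-1}\le c/2$ at all large times. So $c$ is integrable.
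\end{proof}

\section{Decay of correlations implies mixing in entropy}\label{sec:mix}

Proposition~\ref{prop:class} does not rule out that the paramagnetic state $q=0$ splits into many pieces with identical correlation functions. The next result does.

\begin{proposition}[Entropic mixing]\label{prop:mix}
Let $\rho$ be nearly stationary. Along a subsequence, let $\cA_N\subset\cG_N$ be events determined by $(J,U_0)$, with probability bounded away from zero. Suppose that, conditionally on $\cA_N$, $c_N$ converges in probability to a deterministic, nonincreasing, integrable function $c$. Then, along a further subsequence,
\[
 \lim_{T\to\infty}\limsup_{N\to\infty}\frac1N\E\bigl[\KL(P_T(U_0,\cdot)\,\|\,\pi)\mid\cA_N\bigr]=0 .
\]
\end{proposition}

We first prove an inequality for Gaussian disorder, using the logarithmic Sobolev inequality in $J$. We then remove the dependence of $U_0$ on $J$ by a transport argument.

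\subsection{An inequality for conditioned Gaussian disorder}
For a subspace $V\subset\R^N$, let $\mathsf P_V$ be the orthogonal projection onto $V$, and put
\[
 \Pi_V=\mathsf P_V^{\otimes p}+\sum_{k=1}^p\mathsf P_V^{\otimes(k-1)}\otimes\mathsf P_{V^\perp}\otimes\mathsf P_V^{\otimes(p-k)} .
\]
This is an orthogonal projection on tensors. The tensor $\Pi_VJ$ determines $H$ and $\partial H$ on $V$, and $\kappa(\Pi_VJ)\le(p+1)\kappa(J)$.

\begin{lemma}\label{lem:LSI}
Let $V\subset V'$ be subspaces of dimension bounded in $N$, and let $x\in V\cap S_N$. Let $J^0=\Pi_VJ^0\in(V')^{\otimes p}$ have bounded $\kappa(J^0)$. Put $J'=J^0+(I-\Pi_V)\widetilde J$ with $\widetilde J$ standard Gaussian. Let $X$ be the dynamics for $J'$ from $x$, and write $D_t=D_t(J',\cdot)$. For $T\ge1$, let $\Lambda$ be the operator norm of the kernel $|(X_t,X_u)|$ on $L^2[0,3T]$. Then, for every $K>0$,
\begin{multline*}
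 \E D_{3T}(x)+\frac{\beta^2}2\le CK\,\E\Bigl[D_T(x)+D_T(X_{2T})-2D_{3T}(x)+\frac1T\Bigr]\\
 +C\,\E\|\mathsf P_{V'}X_{3T}\|+C_T\,\Pp(\Lambda>K)^{1/2}+o_N(1).
\end{multline*}
Neither $C$ nor $C_T$ depends on the dimensions, and $C$ does not depend on $T$.
\end{lemma}

\begin{proof}
In this proof $H$ and $p_t$ refer to $J'$. Note that $\kappa(J')\le\kappa(J^0)+(p+2)\kappa(\widetilde J)$.

\emph{Step 1: the logarithmic Sobolev inequality.} Put $w(y)=\E e^{\beta H(y)}$ and $r(y)=\E[p_{3T}(x,y)e^{\beta H(y)}]$, so that $X_{3T}$ has law $r\nu$. Tilting the law of $J'$ by $e^{\beta H(y)}$ only translates it. Given $X_{3T}=y$, the disorder has density $p_{3T}(x,y)w(y)/r(y)$ with respect to this translate. The Gaussian logarithmic Sobolev inequality, averaged over $y$, gives
\begin{equation}\label{eq:LSI}
 N\E D_{3T}(x)+\E\log w(X_{3T})-\int r\log r\dd\nu\le\frac12\E\bigl|\partial_J\log p_{3T}(x,X_{3T})\bigr|^2 .
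\end{equation}
The mean of $H(y)$ is $O(N\|\mathsf P_{V'}y\|)$, and its variance is $N-O(N\|\mathsf P_{V}y\|)$. Hence $\log w(y)\ge N\beta^2/2-CN\|\mathsf P_{V'}y\|$.

Let $r_1$ be the density of $X_{3T}$ conditioned on $\kappa(J')\le C$. For large $C$ this event fails with exponentially small probability. By \eqref{eq:heat}, $\log r_1$ is $C\sqrt N$-Lipschitz. It is also invariant under the rotations that fix $V'$ pointwise, so it is constant on $S_N\cap(V')^\perp$. Half of the mass of $\nu$ lies within bounded Euclidean distance of that set, so the constant is at most $o(N)$. Therefore $\log r_1(y)\le CN\|\mathsf P_{V'}y\|+o(N)$. By convexity of entropy and \eqref{eq:heat},
\[
 \int r\log r\dd\nu\le CN\,\E\|\mathsf P_{V'}X_{3T}\|+o(N).
\]

\emph{Step 2: the derivative in the disorder.} Let $k_t(x,v)=p_t(x,v)e^{\beta H(v)}$ be the transition density with respect to $\nu$. For any $u\in(0,3T)$, reversibility gives
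\[
 p_{3T}(x,y)=\int k_u(x,v)\,k_{3T-u}(y,v)\,e^{-\beta H(v)}\nu(\mathrm dv).
\]
Perturb $H$ in a direction $h$, and apply Duhamel's formula to the first two factors. The derivative of $\log p_{3T}(x,y)$ is
\[
 \beta\,\E\Bigl[\int_0^u\langle\nabla h(X_t),s_t^+\rangle\dd t+\int_u^{3T}\langle\nabla h(X_t),s^-_t\rangle\dd t-h(X_u)\Bigm|J',X_{3T}=y\Bigr],
\]
where $s_t^+=\nabla\log p_{3T-t}(\cdot,X_{3T})(X_t)$ and $s_t^-=\nabla\log p_t(x,\cdot)(X_t)$.

Now average over $u\in[T,2T]$. Let $\theta(t)$ be the fraction of such $u$ that exceed $t$. Put $s_t=\theta s_t^++(1-\theta)s_t^-$ and $\bar X_t=X_t/\sqrt N$. Then $\partial_J\log p_{3T}(x,X_{3T})=\beta\,\E[\Xi\mid J',X_{3T}]$, with
\[
 \Xi=\sum_{k=1}^p\int_0^{3T}\bar X_t^{\otimes(k-1)}\otimes s_t\otimes\bar X_t^{\otimes(p-k)}\dd t-\frac{\sqrt N}T\int_T^{2T}\bar X_t^{\otimes p}\dd t .
\]
Any vectors $v_t$ satisfy $|\int v_t\otimes\bar X_t^{\otimes(p-1)}\dd t|^2\le\Lambda\int|v_t|^2\dd t$. Hence
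\[
 \frac{|\Xi|^2}N\le C\Lambda\Bigl(\int_0^{2T}\|s_t^+\|^2\dd t+\int_T^{3T}\|s_t^-\|^2\dd t+\frac1T\Bigr).
\]
By \eqref{eq:heat} the right side is at most $C_T\kappa(J')^2$. So the event $\Lambda>K$ contributes at most $C_T\Pp(\Lambda>K)^{1/2}$ to its mean.

\emph{Step 3: the two integrals.} Fix $J'$. The entropy dissipation identity gives
\[
 \E\int_T^{3T}\|s_t^-\|^2\dd t=D_T(x)-D_{3T}(x).
\]
The function $g_t=\log p_{3T-t}(\cdot,y)$ solves $\partial_tg+Lg=-|\nabla g|^2$, and the bridge to $y$ has extra drift $2\nabla g$. So It\^o's formula gives
\[
 \E\int_0^{2T}\|s_t^+\|^2\dd t=\E D_T(X_{2T})-D_{3T}(x).
\]
Insert these estimates in \eqref{eq:LSI}, using Jensen's inequality for the conditional mean of $\Xi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mix}}
All probabilities are now conditioned on $\cA_N$, which preserves the relation $\approx$. Pass to a subsequence along which $d_T=\lim_N\E D_T(J,U_0)$ exists for every integer $T\ge1$. The sequence $d_T$ is bounded and nonincreasing. Markov's inequality gives $\pLimsup N^{-1}\log\cZ\le\beta^2/2$. By \eqref{eq:D}, it is enough to prove $\lim_Td_T\le-\beta^2/2$.

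Fix integers $T,n\ge1$ and a step $\eta>0$ with $1/\eta$ an integer. Put $K=1+2\int_0^\infty c$.

\emph{Step 1: a nearby Gaussian disorder.} Run the Euler scheme of step $\eta$ for $Y$ on $[0,n]$, starting from $U_0$ and using the noise $W$ of $U$. Let $x_l$ be the iterate at time $l$, normalized to lie on $S_N$. By \eqref{eq:UXY},
\begin{equation}\label{eq:eulerscheme}
 \E\|x_l-U_l\|\le C_n\sqrt\eta+o_N(1),\qquad1\le l\le n .
\end{equation}
Let $V$ be the span of all iterates, and put $\cT=(U_0,W,V,\Pi_VJ)$. Let $V'$ be spanned by $V$ and all contractions of $J$ with $p-1$ vectors of $V$. Then $V'$ is determined by $\cT$, has bounded dimension, and satisfies $\Pi_VJ\in(V')^{\otimes p}$.

Consider the reference law under which $J$, $U_0$ and $W$ are independent, with $J$ standard Gaussian and $U_0\sim\nu$. Each iterate is a function of $U_0$, $W$ and $\Pi_{V_-}J$, where $V_-$ is the span of the earlier iterates. Successive Gaussian conditioning, as in \cite{Bol}, therefore shows that the reference law of $J$ given $\cT$ is the law of $\Pi_VJ+(I-\Pi_V)\widetilde J$.

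The logarithmic Sobolev inequality on $S_N$ gives, on $\cG_N$,
\[
 \KL(\rho\,\|\,\nu)\le C\int|2\nabla\log\varphi+\beta\nabla H|^2\dd\rho\le CN .
\]
So the actual law of $(J,U_0,W)$ has relative entropy at most $CN$ with respect to the reference law. Apply the chain rule, and then Talagrand's Gaussian transport inequality \cite{Tal96} given $\cT$. We obtain a tensor $J'$ whose law given $\cT$ is the Gaussian law just described, and such that
\begin{equation}\label{eq:T2}
 \E|J-J'|^2\le CN .
\end{equation}
The constant does not depend on $n$ or $\eta$. Also $\kappa(J')\le C$ outside an event of exponentially small probability. By \eqref{eq:heat}, that event is negligible below.

\emph{Step 2: most trajectories do not feel the change.} Let $h$ be the Hamiltonian of $J'-J$. Take $n$ new independent Brownian motions. Use the $l$th one to drive both the dynamics $X^l$ for $J$ from $U_l$ and the dynamics $\widetilde X^l$ for $J'$ from $x_l$.

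The vector $\partial h(y)$ is the image of the unit tensor $(y/\sqrt N)^{\otimes(p-1)}$ under a linear map of Hilbert--Schmidt norm at most $p|J-J'|$. Bounding the Gram matrix of these tensors by its largest row sum, we get
\[
 \sum_{l=1}^n\|\partial h(X_t^l)\|^2\le\frac{p^2|J-J'|^2}N\,\max_l\sum_{k=1}^n|(X^l_t,X_t^k)| .
\]
For $k\ne l$, concentration in the noise and \eqref{eq:gram} give $(X_t^l,X_t^k)\approx c(2t+|l-k|)$. So the maximum has mean at most $K+o_N(1)$. By \eqref{eq:T2} and Cauchy--Schwarz,
\begin{equation}\label{eq:bessel}
 \frac1n\sum_{l=1}^n\E\|\partial h(X^l_t)\|\le C\sqrt{K/n}+o_N(1).
\end{equation}

Call a quantity \emph{negligible} if its mean absolute value, averaged over $l$, tends to zero as $N\to\infty$, then $\eta\to0$, then $n\to\infty$. By Gronwall's inequality, \eqref{eq:eulerscheme} and \eqref{eq:bessel}, $\sup_{t\le3T}\|X_t^l-\widetilde X^l_t\|$ is negligible. By \eqref{eq:Dcont} and the Markov property, so are
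\[
 D_t(J',x_l)-D_t(J,U_l)\quad(t=T,3T),\qquad D_T(J',\widetilde X^l_{2T})-D_T(J,X^l_{2T}).
\]

\emph{Step 3: conclusion.} By \eqref{eq:Dcont}, $D_t(J,\cdot)$ is within $O(N^{-1/2})$ of a $C_t$-Lipschitz function. So \eqref{eq:UXY} and \eqref{eq:inv} give $\E D_t(J,U_l)\to d_t$ and $\E D_T(J,X_{2T}^l)\to d_T$.

Next, $(X^l_t,X^l_u)\approx c(|t-u|)$, and this kernel has operator norm at most $K-1$. So the indicator of $\Lambda>K$ for $\widetilde X^l$ is negligible.

Finally, $V'$ has bounded dimension and does not depend on the new noise. Concentration in the noise gives $\mathsf P_{V'}X_{3T}^l\approx\mathsf P_{V'}m_{3T}(U_l)$, and $\|m_{3T}(U_l)\|^2\approx c(6T)$.

Apply Lemma~\ref{lem:LSI} to each $\widetilde X^l$ given $\cT$, average over $\cT$ and $l$, and take the three limits. The result is
\[
 d_{3T}+\frac{\beta^2}2\le CK\Bigl(d_T-d_{3T}+\frac1T\Bigr)+C\sqrt{c(6T)} .
\]
The right side tends to zero as $T\to\infty$, because $d_T$ converges. \qed

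\section{The temperature derivative of the gap: proofs of Theorems~\ref{thm:upper} and~\ref{thm:mode}}

Write $\gamma=\gamma_{N,\beta}$. On $\cG_N$ we have $\pi\le e^{CN}\nu$. So balls of a small fixed $\|\cdot\|$-radius have $\pi$-mass at most $1/2$, and $\sum_i\Var_\pi(x_i)\ge N/C$. Testing the gap on the coordinates gives
\begin{equation}\label{eq:gapC}
 \gamma\le C\qquad\text{on }\cG_N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mode}]
\emph{Step 1: both measures are nearly stationary.} Set
\[
 \varphi_1^2=\frac{f^2+N^{-1}}{1+N^{-1}},\qquad\varphi_2^2=\frac{\gamma^{-1}|\nabla f|^2+N^{-1}}{1+N^{-1}} .
\]
The measures $\varphi_i^2\pi$ are within $1/N$ of $\rho^{\mathrm{trap}}$ and $\rho^{\mathrm{gate}}$ in total variation. We have $|\nabla\varphi_1|\le|\nabla f|$ and $|\nabla\varphi_2|^2\le\gamma^{-1}|\nabla^2f|_{\mathrm{HS}}^2$. The integrated Bochner formula gives
\[
 \int|\nabla^2f|_{\mathrm{HS}}^2\dd\pi=\gamma^2-\int(\mathrm{Ric}-\beta\nabla^2H)(\nabla f,\nabla f)\dd\pi\le\gamma^2+C\gamma .
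\]
By \eqref{eq:gapC}, both measures are nearly stationary.

If $\beta\ge\beta_0$, Proposition~\ref{prop:class} gives $q\le q_w$, and hence $\mu\le\psi(q_w)$, in every subsequential limit. This is the claim about $\rho^{\mathrm{trap}}$.

Now take $\varphi=\varphi_2$, and include the indicator of $\{\gamma\le e^{-\delta N}\}$ in the subsequential limit. By Proposition~\ref{prop:class}(a,b), the other two claims follow if $q\ne0$ almost surely when this indicator is one. Suppose not. By Proposition~\ref{prop:class}(c), there are then events $\cA_N\subset\cG_N\cap\{\gamma\le e^{-\delta N}\}$ to which Proposition~\ref{prop:mix} applies.

\emph{Step 2: the process $U$ spreads out.} Put $\alpha=\delta/10$. Choose $T$ such that the limit superior in Proposition~\ref{prop:mix} is less than $\alpha/4$. Let $k(x,\cdot)$ be the density, with respect to $\pi$, of $U_T$ given $U_0=x$. By Girsanov's theorem, the law of $U_T$ given $U_0$ has bounded mean relative entropy with respect to $P_T(U_0,\cdot)$. Hence
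\[
 \frac1N\log k(U_0,U_T)\approx\frac1N\log\bigl(\cZ p_T(U_0,U_T)\bigr)\approx\frac1N\KL(P_T(U_0,\cdot)\,\|\,\pi).
\]
The second relation uses \eqref{eq:heat}, \eqref{eq:UXY} and concentration in the noise. By Markov's inequality, the event $\cA_N'=\cA_N\cap\{k(U_0,U_T)\le e^{\alpha N}\}$ has probability bounded away from zero. For any set $S$ determined by $(J,U_0)$,
\begin{equation}\label{eq:spread}
 \Pp\bigl(\cA_N',\ U_T\in S,\ \pi(S)\le e^{-2\alpha N}\bigr)\le e^{-\alpha N}.
\end{equation}

\emph{Step 3: the value of $f$ hardly moves.} The statements in this step hold on $\cA'_N$ outside an event of vanishing probability. Taking $S=\{\varphi^2>e^{2\alpha N}\}$ in \eqref{eq:spread} gives $\varphi(U_T)^2\le e^{2\alpha N}$. By \eqref{eq:LZ} and Doob's inequality, the oscillation of $\log\varphi(U_t)$ on $[0,T]$ is bounded in probability. So on $[0,T]$,
\[
 |\nabla f(U_t)|^2\le2\gamma\varphi(U_t)^2\le e^{(3\alpha-\delta)N}.
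\]
Applying \eqref{eq:LZ} to $f$ now gives $|f(U_T)-f(U_0)|\le\ell:=e^{-\delta N/4}$.

Partition $\R$ into consecutive intervals $I_j$ of length $\ell$. Call $I_j$ \emph{heavy} if $\pi(f\in I_{j-1}\cup I_j\cup I_{j+1})>e^{-2\alpha N}$. At most $3e^{2\alpha N}$ intervals are heavy. By \eqref{eq:spread}, $f(U_0)$ lies in one of them.

\emph{Step 4: contradiction.} For an interval $I$ of length $\ell$, let $g(t)$ be the length of $I\cap(-\infty,t]$. The eigenvalue equation gives
\[
 \rho^{\mathrm{gate}}(f\in I)=\gamma^{-1}\int\langle\nabla g(f),\nabla f\rangle\dd\pi=\int g(f)f\dd\pi\le\ell .
\]
So $f(U_0)$ lies in a heavy interval with probability at most $3e^{2\alpha N}\ell+1/N$, which tends to zero. This contradicts Steps 2 and 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Comparing Rayleigh quotients shows that $u\mapsto\log\gamma_{N,u}$ is Lipschitz with constant $2\max|H|$. Fix a point of differentiability and an eigenfunction $f$ at that point. As $u$ varies, the Rayleigh quotient of this fixed $f$ lies above $\gamma_{N,u}$ and touches it at the chosen point. The two derivatives therefore agree. Since $\int f\dd\pi=0$, this is \eqref{eq:FH}.

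Let $A_N(u)$ be the right side of \eqref{eq:FH} at inverse temperature $u$, divided by $N$. It is bounded on $\cG_N$. Fix $\delta>0$. By Theorem~\ref{thm:mode} and \eqref{eq:Bprime}, for each $u>0$ other than $\beta_0$,
\[
 \bigl(A_N(u)-B_p'(u)\bigr)_+\mathbf 1\{\gamma_{N,u}\le e^{-\delta N}\}\to0\qquad\text{in probability}.
\]
By Fubini's theorem and bounded convergence on $\cG_N$, its integral over $[\beta',\beta]$ also tends to zero in probability.

The function $g_N(u)=\max\{\delta,-N^{-1}\log\gamma_{N,u}\}$ has derivative $A_N(u)\mathbf 1\{\gamma_{N,u}<e^{-\delta N}\}$ almost everywhere. Since $B_p'\ge0$,
\[
 \pLimsup\bigl(g_N(\beta)-g_N(\beta')\bigr)\le B_p(\beta)-B_p(\beta').
\]
By \eqref{eq:gapC}, $g_N(u)$ is within $\delta+C/N$ of $-N^{-1}\log\gamma_{N,u}$. Letting $\delta\to0$ proves the second assertion. The first is the case $\beta'=0$, because $\gamma_{N,0}=1-1/N$.
\end{proof}

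\section{Bands around the ground state: proofs of Theorem~\ref{thm:sharp} and the corollaries}

We use the Crisanti--Sommers formula \cite{Tal06,Che} in the following form. The spherical model with covariance $N\xi_q$ has a limiting free energy $F_\beta(\xi_q)\le\beta^2\xi_q(1)/2$. Equality holds if
\begin{equation}\label{eq:RS}
 \beta^2\xi_q(t)+t+\log(1-t)\le0\qquad\text{for }0\le t<1 .
\end{equation}
The left side and its derivative vanish at $t=0$. Its second derivative is $(z(q+(1-q)t)^2-1)/(1-t)^2$. So \eqref{eq:RS} holds at $q=q_w$.

Let $x_0$ maximize $H$, and put $S(q,\eta)=\{x\in S_N:|(x,x_0)-\sqrt q|\le\eta\}$.

\begin{lemma}[Band free energies]\label{lem:band}
For $q\in[0,1)$, in probability as $N\to\infty$ and then $\eta\to0$,
\[
 \frac1N\log\int_{S(q,\eta)}e^{\beta H}\dd\nu\to\Psi(q):=\beta E_0q^{p/2}+\tfrac12\log(1-q)+F_\beta(\xi_q).
\]
\end{lemma}

\begin{proof}
This is the argument of \cite{Sub17,BJ24}. For fixed $x\in S_N$, consider the field
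\[
 v\mapsto H(\sqrt q\,x+\sqrt{1-q}\,v)-q^{p/2}H(x)-\sqrt{1-q}\,\langle\partial H(\sqrt q\,x),v\rangle
\]
on $S_N\cap x^\perp$. It has covariance $N\xi_q$ and is independent of $(H(x),\nabla H(x))$. Its linear term vanishes when $x$ is critical. Call $x$ bad if the free energy of this field differs from $F_\beta(\xi_q)$ by more than $\eps$. By Gaussian concentration, this has probability at most $e^{-aN}$ for some $a>0$.

At a critical point of energy $NE$, the Hessian is a shifted GOE matrix. Since its spectral measure concentrates at speed $N^2$, the $L^2$ norm of its determinant is at most
\[
 \exp N\bigl(\tfrac12\log(p(p-1))+\Omega(2E/E_\infty)+o(1)\bigr),
\]
locally uniformly in $E$. Apply the Kac--Rice formula and Cauchy--Schwarz. The expected number of bad critical points with energy density in a compact interval $I$ is at most $\exp N(\sup_I\Theta-a/2+o(1))$. This tends to zero if $I$ is a small neighborhood of $E_0$. So $x_0$ is not bad, with probability tending to one. The volume of the band contributes $\frac12\log(1-q)$, and its width contributes an error $O(\eta)$.
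\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $\beta\le\beta_0$, use Theorem~\ref{thm:upper} and \eqref{eq:gapC}. Let $\beta>\beta_0$ and $0<q<q_w$. Take a Lipschitz function of $(x,x_0)$ that rises from $0$ to $1$ across $S(q,\eta)$. Its variance is at least $\pi(S(0,\eta))\,\pi(S(q_w,\eta))$. Since $\xi_0=\xi$, the number $\Psi(0)$ is the limit of $N^{-1}\log\cZ$. Lemma~\ref{lem:band} therefore gives
\begin{equation}\label{eq:lower}
 \pLiminf\Bigl(-\frac1N\log\gamma_{N,\beta}\Bigr)\ge\cF_\beta(E_0,q_w)-\Psi(q).
\end{equation}
Take $q=q_s$ and use $\Psi(q_s)\le\cF_\beta(E_0,q_s)$. With Theorem~\ref{thm:upper}, this proves (i).

For (ii) we may assume that $p$ is large and that $\beta>\beta_g$. Since $\beta_P\to e/2$, we then have $\beta\ge1$. By \eqref{eq:dF}, $q_w$ maximizes $\cF_\beta(E_0,\cdot)$ on $[\qth,1)$. This interval contains $1-1/(p\beta E_0)$, so
\[
 \cF_\beta(E_0,q_w)\ge\beta E_0-\tfrac12-\tfrac12\log(p\beta E_0).
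\]
Take $q=1-2\log E_0/p$, which is less than $q_w$. Then $E_0q^{p/2}\le1$. Sudakov--Fernique comparison with a linear field gives $F_\beta(\xi_q)\le\beta\xi_q'(1)^{1/2}\le\beta\sqrt{2\log E_0}$. So the right side of \eqref{eq:lower} is at least
\[
 \beta\bigl(E_0-1-\sqrt{2\log E_0}\bigr)-\tfrac12-\tfrac12\log(2\beta E_0\log E_0).
\]
As $p\to\infty$ this is $(1-o(1))\beta E_0$, uniformly in $\beta\ge1$. Finally, $B_p(\beta)\le\beta E_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
Let $2E/E_\infty=\zeta+1/\zeta$ with $\zeta\le1$, and let $q$ be the larger root of $z=\zeta$. Then $1-q=\zeta/(\beta\sqrt{p(p-1)})+O(\beta^{-2})$, and
\[
 \cF_\beta(E,q)=\beta E-\frac12-\frac{\zeta^2}4+\frac12\log\frac{\zeta}{\beta\sqrt{p(p-1)}}+O(1/\beta).
\]
Use this in \eqref{eq:B} with $\zeta=z_0$ and $\zeta=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hit}]
By \eqref{eq:heat} and the spectral theorem, $|\cZ p_t-1|\le e^{CN-\gamma(t-2)}$ for $t\ge2$. So $|\cZ p_t-1|\le1/4$ at a time $t_*\le CN/\gamma$. Theorem~\ref{thm:upper} gives the first claim.

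In each period of length $t_*$, the dynamics enters $S(q_w,\eps)$ with conditional probability at least $\frac34\pi(S(q_w,\eps))$. By Lemma~\ref{lem:band}, this is at least $\exp N(\cF_\beta(E_0,q_w)-\beta^2/2-o(1))$. For $\beta\ge\beta_g$, the hitting time therefore has exponent at most $\beta^2/2-\cF_\beta(E_\infty,\qth)-\Sigma_g$. At $\beta_d$, substituting $\qth=\frac{p-2}{p-1}$ turns this into $\Sigma_\infty-\Sigma_g$.
\end{proof}

\section{Discussion and limitations}

\para{The missing lower bound.}
Theorem~\ref{thm:mode} gives a lower bound on the energy $H$ of the bottleneck. For $\beta>\beta_g$ it still allows the bottleneck to consist of TAP solutions deeper than the threshold. Such solutions would matter if chains of deep saddles and wells carried more flux out of the ground state than the threshold gates do. We have not excluded this. By the second assertion of Theorem~\ref{thm:upper}, the difference between $B_p(\beta)$ and the relaxation exponent is asymptotically nondecreasing in $\beta$. So equality at one temperature would imply equality at all higher temperatures.

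\para{Mixed models.}
Purity enters through Euler's identity, which ties the radial force $\mu$ to the energy. It makes the same well the extreme TAP solution at every temperature, so that the bound on \eqref{eq:FH} integrates to a difference of free energies. For the mixtures of \cite{BK} the extreme well may change with $\beta$, and a sharp bound would need to follow each well separately.

\appendix

\section{Uniform freeness: proof of Lemma~\ref{lem:free}}

Fix $y_1,\dots,y_k$, and compress the Hessians to the orthogonal complement of their span. On $\cG_N$ this changes the normalized trace by $O(1/N)$. The compressed matrices are jointly GOE, and their $(a,b)$ entries have covariance $\xi''((y_i,y_j))(1+\delta_{ab})/N$. They are thus linear combinations, with bounded coefficients, of $k$ independent GOE matrices. Asymptotic freeness \cite[Section~5.4]{AGZ} gives the stated limit in probability, at a rate uniform in the choice of the $y_i$.

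On $\cG_N$ the normalized trace is $C/N$-Lipschitz in $J$, because $J\mapsto\partial^2H(y)$ has norm at most $CN^{-1/2}$ into the Hilbert--Schmidt matrices. Extend it to all $J$ with the same Lipschitz constant. By Gaussian concentration, a deviation of size $\eps$ on $\cG_N$ has probability at most $e^{-a N^2}$ for large $N$, where $a=a(\eps)>0$. On $\cG_N$, both terms in the lemma are $C$-Lipschitz in each $y_i$ for $\|\cdot\|$. A union bound over an $\eps$-net of size $e^{O(N)}$ completes the proof. \qed

\section{Heat kernel estimates: proof of Lemma~\ref{lem:heat}}

The Bakry--\'Emery curvature of $L$ is at least $-C\kappa$, and $S_N$ has diameter $O(\sqrt N)$. Let $s\in\{\frac14,\frac12\}$ and $g>0$. Wang's Harnack inequality and the reverse local logarithmic Sobolev inequality \cite[Sections~5.5--5.6]{BGL} give
\[
 (P_sg(x))^2\le e^{C\kappa N}P_s(g^2)(y),\qquad|\nabla\log P_sg|^2\le C\kappa\log\frac{\sup g}{P_sg}.
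\]
Integrate the first inequality over $y\sim\pi$ with $s=\frac14$. By symmetry of $P_s$, this yields $\cZ p_{1/2}\le e^{C\kappa N}$. Now apply it with $s=\frac12$ and $g=\cZ p_{1/2}(x,\cdot)$. Since $\cZ p_1(x,x)\ge1$, we get $\cZ p_1\ge e^{-C\kappa N}$. The maximum principle extends both bounds to later times, and $|\log\cZ|\le C\kappa N$. The second inequality, with $s=\frac12$ and $g=p_{t-1/2}(\cdot,y)$, completes the proof of \eqref{eq:heat}.

For \eqref{eq:Dcont}, drive $X$ and the dynamics $X'$ for $J'$ from $x'$ by the same noise. Gronwall's inequality bounds $\E\|X_t-X_t'\|$ by the right side of \eqref{eq:Dcont}. Let $k$ and $k'$ be the densities of $X_t$ and $X'_t$ with respect to $\nu$. Their logarithms are $C\sqrt N$-Lipschitz. As in \cite{PW},
\[
 \int k\log k\dd\nu-\int k'\log k'\dd\nu\le\int(k-k')\log k\dd\nu\le CN\,\E\|X_t-X_t'\|,
\]
and the same holds with $k$ and $k'$ exchanged. Finally, $ND_t(J,x)=\int k\log k\dd\nu-\beta\E H(X_t)$, and Euler's identity gives
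\[
 |(H+h)(X_t')-H(X_t)|\le CN\|X_t-X'_t\|+N\|\partial h(X_t)\| .
\]
This proves \eqref{eq:Dcont}. \qed

\end{document}
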